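# Rank Density: A Tight Channel Count for Learning on Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

GradMetaNet reduces a batch of per-sample gradients to $f$ numbers per neuron, then computes the update of each weight from the two neurons it joins. It is universal when $f$ is unbounded. We ask how large $f$ must be for a *given* update rule. The answer is governed by the rule's *rank density* $\rho$: the largest Jacobian rank, per neuron, of its restriction to a set of neurons. For every analytic or semialgebraic rule, $\rho$ channels are necessary and $2\lceil\rho\rceil+13$ are sufficient, and the factor 2 is optimal. The upper bound uses a new continuous labeling scheme for graphs and the higher Blakers–Massey theorem. With batch size $b$ and width $d\ge b$, the natural gradient and single-batch versions of Adam and Muon each need $\Theta(b)$ channels. So does Muon followed by Adam's normalization, while the opposite order needs $\Theta(\sqrt{bd})$.

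## 1 Introduction

Many algorithms for optimizing, pruning and editing neural networks turn a set of gradients into one number per weight. Gelberg et al. [1] proposed GradMetaNet to learn such maps. Its efficiency comes from storing features on neurons. Weights appear only in the last layer, where a shared MLP reads the features of a weight's two endpoints.

The number $f$ of channels entering this layer is constant in the complexity analysis of [1] and unrestricted in its universality theorem. Neither result says whether a model with $f$ channels can express a particular rule.

The question is nontrivial even for the mean gradient. This is a product of two factors with $b$ entries per neuron, so one might store the factors. But the factors depend on the order of the batch, which the architecture must forget. Already for $b=2$, every continuous order-invariant factorization has inner dimension at least $d$. A small channel count therefore requires features that are not factors.

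**Our approach.** The weights inside a set $S$ of neurons are computed from $f|S|$ numbers, so they cannot have more degrees of freedom than that. We show that this count is the only obstruction, up to an optimal factor of 2 and an additive constant. The proof has three ingredients. (1) **Timestamped labels:** each neuron stores a few guesses of the whole output, and the decoder believes the most recent one. (2) **Connectivity:** families of valid labels on $S$ can be filled in up to a dimension proportional to $|S|$. (3) **Induction on sets of neurons:** each filling involves only the degrees of freedom of the weights inside $S$.

The result reduces a question about expressivity to a rank computation, which we carry out for eight rules from optimization and pruning.

## 2 Related Work

Universality is known for Set2Graph networks [2], whose edge decoder has the same form as ours, for GradMetaNet [1], and for weight-space networks [3]. Quantitative results for set networks bound the latent dimension needed to approximate *all* invariant functions [4, 5]. Our bounds concern each target separately. Our lower bound is the standard Borsuk–Ulam argument for continuous encoders [6], and the obstruction to continuous low-rank factors is also known [7, Proposition 27]. The contribution is the matching upper bound, for which we know no precedent.

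The closest question is discrete. The implicit graph conjecture [8] asserted that a hereditary family with $2^{O(N\log N)}$ graphs on $N$ vertices has $O(\log N)$-bit vertex labels that determine adjacency. Hatami and Hatami [9] refuted it. Theorem 5.1 is a true counterpart in which dimension replaces bit count. The two are compatible because a real channel can carry arbitrarily many bits. Our difficulty is instead that the labels must vary continuously.

We borrow the "latest write wins" rule from replicated registers [10] and its interpolation from alpha compositing [11]. The main topological tool is Goodwillie's generalization [12] of a theorem of Ellis and Steiner [13].

## 3 Background

**Notation.** An MLP has neurons $V=V_0\sqcup\dots\sqcup V_L$ and edges $E=\bigcup_l V_{l-1}\times V_l$. Its parameter space is $\Theta$. For $S\subseteq V$, let $E(S)$ be the set of edges with both ends in $S$.

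An input $x\in\Gamma_b=\mathbb R^{b\times V\times2}$ lists the activation $a_{iv}$ and the backpropagated signal $g_{iv}$ of each neuron $v$ on each sample $i$. The gradient of sample $i$ on the edge $uv$ is $a_{iu}g_{iv}$. The group $G$ permutes neurons within hidden layers, and $G_b=\mathfrak S_b\times G$ also permutes samples. As in [1], $\mathcal E$ is the set of inputs on which two neurons of one hidden layer have the same sum $\sum_i(a_{iv},g_{iv})$.

**Models.** An *$f$-channel model* has a continuous $G_b$-equivariant trunk $\phi:\Gamma_b\to(\mathbb R^f)^V$, where $\mathfrak S_b$ acts trivially on the output. Its weight and bias outputs are
$$
\Phi(x)_{uv}=\mathrm{MLP}_1\big(\phi_u(x),\phi_v(x)\big),\qquad \Phi(x)_v=\mathrm{MLP}_2\big(\phi_v(x)\big). \tag{1}
$$
The trunk consists of GradMetaNet layers. We assume that their activation is continuous, non-polynomial and strictly monotone on some interval. All sizes other than $f$ are unrestricted.

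**Rules.** We call a set or map *tame* if it is globally subanalytic. This includes everything semialgebraic and the restrictions of analytic maps to compact tame sets (Appendix A). A *domain* is a nonempty compact tame $G_b$-invariant set $K\subseteq\Gamma_b\setminus\mathcal E$. A *rule* is a continuous tame equivariant map $F:K\to\Theta$.

The *channel count* $\mathrm{ch}_K(F)$ is the least $f$ such that $f$-channel models approximate $F$ uniformly on $K$ to every accuracy.

## 4 Rank Density of an Update Rule

**Counting degrees of freedom.** Let $F_S:K\to\mathbb R^{E(S)}$ list the outputs of $F$ on the edges inside $S$.

**Definition 4.1.** The *rank density* of $F$ on $K$ is
$$
\rho_K(F)=\max_{\emptyset\ne S\subseteq V}\frac{\dim F_S(K)}{|S|}.
$$

If $F$ is analytic on all of $\Gamma_b$, we write $\rho(F)$ and $\mathrm{ch}(F)$ for the suprema over domains. The Jacobian $DF_S$ has maximal rank on a nonempty open set, and $\mathcal E$ is nowhere dense. Hence
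$$
\rho(F)=\max_{S,\,x}\frac{\operatorname{rank}DF_S(x)}{|S|}. \tag{2}
$$

**Storing factors does not work.** The mean gradient $\bar\nabla_l$ of layer $l$ has rank at most $b$, and we will see that its rank density is $O(b)$. The next proposition shows that an inner-product decoder cannot exploit this.

**Proposition 4.2.** *Let $b\ge2$ and $|V_{l-1}|=|V_l|=d>f$. There is a domain $K$ such that, for all continuous $\mathfrak S_b$-invariant maps $P,Q:K\to\mathbb R^{d\times f}$, some point of $K$ satisfies $\|PQ^\top-\bar\nabla_l\|_{\rm op}\ge\|\bar\nabla_l\|_{\rm op}>0$.*

## 5 Timestamped Labels

Our construction works on any graph whose vertices carry distinct *tags* $t_v\in\mathbb R^2$. For GradMetaNet, the tags will be shifted batch sums.

**Records.** A *record* is a continuous function $R_n(t,t')$ that guesses the weight of an edge from the tags of its ends. We use a sequence $R_1,R_2,\dots$ and regard larger indices as more recent.

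**Labels.** Let $\Sigma$ be the star formed by gluing unit intervals, one for each $n\ge1$, at their zero ends. A *label* is a point of $Y=\Sigma^r$, and its $r$ coordinates are its *slots*. A slot at depth $s$ on arm $n$ *mentions* record $n$ if $s>0$ and *holds* it if $s=1$. A slot at the center is *empty*. Let $Y_m\subset Y$ consist of the labels that use only arms $1,\dots,m$. A finite star embeds in the plane, so $Y_m$ embeds in $\mathbb R^{2r}$.

**Decoder.** Given two labels $y,y'$, let $s_n$ be the largest depth on arm $n$ among their $2r$ slots. Set
$$
\psi(t,y;t',y')=\sum_n s_n\prod_{n'>n}(1-s_{n'})\,R_n(t,t'). \tag{3}
$$
This is continuous for labels in $Y_m$.

For $C\subseteq\mathbb N$, call the pair $(y,y')$ *$C$-valid* if it holds some record, and every mentioned record at least as recent as the latest held one lies in $C$. In that case the coefficients in (3) telescope to 1 and vanish outside $C$. So $\psi$ is a convex combination of guesses made by records in $C$.

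**Theorem 5.1 (continuous labeling).** *Let a finite group $G$ act on a finite directed graph $(V,E)$ without loops. Let $M\subset(\mathbb R^2)^V\times\mathbb R^E$ be a compact tame $G$-invariant set of points $z=((t_v),(w_e))$, each with pairwise distinct tags. Let $M_S$ be its projection to $(\mathbb R^2)^S\times\mathbb R^{E(S)}$. Suppose that $r\ge3$ and*
$$\dim M_S\le(r-3)|S|\quad\text{for every }S\subseteq V.$$
*Then there are records such that, for every $\varepsilon>0$, there exist $m$ and a continuous equivariant map $\Lambda:M\to Y_m^V$ with*
$$
\big|\psi(t_u,\Lambda_u(z);t_v,\Lambda_v(z))-w_{uv}\big|\le\varepsilon\qquad(z\in M,\ uv\in E).
$$

For a single $z$, it would suffice for every vertex to hold one good record. The difficulty is to change records as $z$ moves. The set $M$ can have dimension of order $r|V|$, while each vertex has only $r$ slots.

## 6 Theoretical Analysis

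**Rank density determines the channel count.**

**Theorem 6.1.** *For every domain $K$ and every rule $F$ on $K$,*
$$
\rho_K(F)\ \le\ \mathrm{ch}_K(F)\ \le\ 2\lceil\rho_K(F)\rceil+13 .
$$

The upper bound has no further dependence on width, depth, batch size or accuracy. The lower bound holds for every continuous trunk and every decoder of the form (1).

**Optimality.** Neither leading constant can be improved.

**Proposition 6.2.** *For every $k\ge1$ there are an architecture, a domain $K$ and semialgebraic rules $F,F'$ such that*
$$
\rho_K(F)\le k,\quad \mathrm{ch}_K(F)\ge2k,\qquad\qquad \rho_K(F')\ge3k-2,\quad \mathrm{ch}_K(F')\le3k+1 .
$$

Appendix B proves the results of Sections 4–6.

## 7 Applications

Let all layers have width $d$, and fix a damping constant $\lambda>0$. Let $J$ be the matrix whose $b$ rows are the per-sample gradients. Write
$$
\bar\nabla=\tfrac1bJ^\top\mathbf 1,\qquad \mathcal I=\tfrac1bJ^\top J,\qquad D=\operatorname{diag}\mathcal I,\qquad \mathrm{Orth}(H)=H(H^\top H+\lambda I)^{-1/2}.
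$$
Here $\mathcal I$ is the Fisher matrix of the gradient set. The map $\mathrm{Orth}$, applied to each weight matrix, is a damped version of Muon's orthogonalization [14]. We write $\oslash$ for entrywise division. Bias outputs do not affect $\rho$.

### 7.1 Standard Rules

**Corollary 7.1.** *If $b\le d$, each rule below satisfies $b/2\le\mathrm{ch}(F)\le8b+13$.*

| Rule | $F$ |
|---|---|
| Mean gradient | $\bar\nabla$ |
| Fisher diagonal | $D$ |
| Natural gradient | $(\mathcal I+\lambda I)^{-1}\bar\nabla$ |
| Muon-type step | $\mathrm{Orth}(\bar\nabla)$ |
| Adam-type step | $\bar\nabla\oslash\sqrt{D+\lambda}$ |
| Orthogonalize, then normalize | $\mathrm{Orth}(\bar\nabla)\oslash\sqrt{D+\lambda}$ |
| Inverse Fisher diagonal, used in pruning | $\operatorname{diag}\big((\mathcal I+\lambda I)^{-1}\big)$ |

In particular, at $b=2$ an MLP decoder approximates the mean gradient with a constant number of channels, while an inner-product decoder needs $d$.

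### 7.2 The Order of Operations Matters

Li et al. [15] compare variance normalization before and after Muon's orthogonalization, and report that normalizing first trains better. For the single-batch versions, normalizing first is also much harder to express.

**Theorem 7.2.** *Let $3\le b\le d$ and $F=\mathrm{Orth}\big(\bar\nabla\oslash\sqrt{D+\lambda}\big)$. Then*
$$
\tfrac1{12}\sqrt{bd}\ \le\ \mathrm{ch}(F)\ \le\ 2\sqrt{2bd}+15 .
$$
*The lower bound already holds on the true squared-loss gradients of any fixed $\tanh$ network with invertible weight matrices.*

Appendix C proves both statements.

## 8 Conclusion and Limitations

**Conclusion.** The number of channels that an update rule needs is its rank density, up to an optimal factor of 2 and an additive constant. Forgetting the order of the batch obstructs low-rank factorization, but it adds no obstruction of larger order for a general decoder.

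**Limitations and future work.** The upper bound is an existence result. It does not control Lipschitz constants, the size of the decoder or the width of the layers before pooling. It also says nothing about training. Like [1], we exclude $\mathcal E$. The rules of Section 7 have no momentum, and the lower bounds do not apply to GradMetaNet++, which decodes before summing over the batch. A characterization under a Lipschitz constraint remains open.

## A Extended Background

**Trunk universality.** We use the following result of [1, Appendix E.2]. On a compact $G_b$-invariant set disjoint from $\mathcal E$, the layers of GradMetaNet up to and including pooling uniformly approximate every continuous equivariant map into $(\mathbb R^f)^V$.

**Tame geometry.** Globally subanalytic sets form an o-minimal structure [16]. We use four standard consequences.

- Images and products of tame sets are tame. Dimension does not increase under tame maps, and it adds under products.
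- The image of a tame $C^1$ map on an open set has dimension equal to the maximal rank of its Jacobian.
- A tame map onto a $k$-dimensional set has a continuous section over some subset homeomorphic to $\mathbb R^k$. This follows from definable choice and cell decomposition.
- Compact tame sets have finite triangulations.

**Cubical diagrams.** An *$S$-cube* assigns a space $X(U)$ to each $U\subseteq S$, with compatible maps for inclusions. It is *$k$-cartesian* if
$$X(\emptyset)\to\operatorname{holim}_{\emptyset\ne U\subseteq S}X(U)$$
is $k$-connected. It is *$k$-cocartesian* if
$$\operatorname{hocolim}_{U\subsetneq S}X(U)\to X(S)$$
is $k$-connected.

**Theorem A.1 (higher Blakers–Massey; [12, Theorem 2.5]).** *Let $X$ be an $S$-cube with $S\neq\emptyset$. Suppose that for each nonempty $T\subseteq S$, the $T$-cube $(X(U))_{U\subseteq T}$ is $k(T)$-cocartesian, where $k(T)$ is nondecreasing under inclusion. Then $X$ is $k$-cartesian, where $k$ is the minimum of $1-|S|+\sum_\alpha k(T_\alpha)$ over partitions $\{T_\alpha\}$ of $S$ into nonempty sets.*

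All maps in our cubes are inclusions of CW subcomplexes. Let $\Delta^S$ be the simplex of probability vectors on $S$. The standard models then become
$$
\operatorname{holim}_{\emptyset\ne U\subseteq S}X(U)=\{h:\Delta^S\to X(S)\ \mid\ h(\alpha)\in X(\operatorname{supp}\alpha)\text{ for all }\alpha\}, \tag{4}
$$
$$
\operatorname{hocolim}_{U\subsetneq T}X(U)=\{(y,\alpha)\in X(T)\times\Delta^T\ \mid\ y\in X(T\setminus\operatorname{supp}\alpha)\}. \tag{5}
$$

## B Theory

Throughout, $\mathbb D^p$ is the closed $p$-disk, $\mathbb S^{p-1}$ is its boundary, and $\mathbb I=[0,1]$.

### B.1 Proof of Theorem 6.1

**Lower bound.** We use the following *antipodal test*. Suppose that $x:\mathbb S^{k-1}\to K$ is continuous and $F_S(x(z))\ne F_S(x(-z))$ for every $z$. Then $\mathrm{ch}_K(F)\ge k/|S|$.

Indeed, by compactness these two values always differ by at least some $2\varepsilon_0>0$ in the maximum norm. If $f|S|<k$, the Borsuk–Ulam theorem gives $z$ with $\phi_v(x(z))=\phi_v(x(-z))$ for all $v\in S$. By (1), the model has the same outputs on $E(S)$ at both inputs. Its error is therefore at least $\varepsilon_0$.

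Now let $k=\dim F_S(K)\ge1$. Take a continuous section of $F_S$ over a copy of $\mathbb R^k$ and restrict it to the unit sphere. The test gives $\mathrm{ch}_K(F)\ge k/|S|$.

**Upper bound.** Set $t_v(x)=\sum_i(a_{iv},g_{iv})+c_v$, where $c_v\in\mathbb R^2$ depends only on the $G$-orbit of $v$. Choose the offsets of different orbits far apart. Since $K$ is compact and avoids $\mathcal E$, the tags are pairwise distinct at every point of $K$. Let
$$
M=\big\{\big((t_v(x))_{v\in V},(F(x)_e)_{e\in E}\big):x\in K\big\}.
$$
Then $\dim M_S\le2|S|+\dim F_S(K)$. So Theorem 5.1 applies with $r=\lceil\rho_K(F)\rceil+5$.

Let the feature of $v$ consist of its tag, its label embedded in $\mathbb R^{2r}$, and its bias output (zero for input neurons). This is a continuous equivariant feature map with $f=2r+3=2\lceil\rho_K(F)\rceil+13$ channels.

Extend $\psi$ continuously to $\mathbb R^f\times\mathbb R^f$ by Tietze's theorem. Approximate it, and the projection onto the bias channel, by MLPs on a compact neighborhood of the feature values. Finally, approximate the features by trunk universality. If activations follow the pooling layer, first rescale the features into an interval of strict monotonicity, and let the decoders undo the resulting homeomorphism. The total error can be made arbitrarily small. ∎

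### B.2 Proof of Theorem 5.1

Give $\Sigma$ its CW topology and its powers the product cell structure. These complexes are countable, so their CW and product topologies agree. Every compact subset of $Y$ lies in some $Y_m$.

Fix a nonempty $S\subseteq V$ and sets $C_e\subseteq\mathbb N$ for $e\in E(S)$. For $U\subseteq S$, define
$$
X(U)=\{y\in Y^S:\ (y_u,y_v)\text{ is }C_{uv}\text{-valid for every }uv\in E(S\setminus U)\}. \tag{6}
$$
Thus the vertices in $U$ are excused from all constraints, and $X(U)$ grows with $U$.

Call a continuous map $h(z,\beta)$, with $\beta\in\mathbb I^S$, *admissible* if $h(z,\beta)\in X(\operatorname{supp}\beta)$ wherever it is defined. Put $\partial_+\mathbb I^S=\{\beta:\max_v\beta_v=1\}$. The following proposition is proved in Appendix B.3.

**Proposition B.1 (extension).** *Suppose that infinitely many integers lie in every $C_e$, and that $0\le p\le(r-3)|S|$. Then every admissible map on $(\mathbb S^{p-1}\times\mathbb I^S)\cup(\mathbb D^p\times\partial_+\mathbb I^S)$ extends to an admissible map on $\mathbb D^p\times\mathbb I^S$.*

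**Choice of records.** By compactness, all tags lie in a compact set $\Omega\subset\mathbb R^2$. The tags of any one point of $M$ are at least some $\delta>0$ apart, and all weights lie in some $[-B,B]$.

For $z\in M$, the assignment $(t_u,t_v)\mapsto w_{uv}$ is therefore $(2B/\delta)$-Lipschitz. It extends to a function $\Omega^2\to[-B,B]$ with the same Lipschitz constant. Choose a countable, uniformly dense subset of the $(2B/\delta)$-Lipschitz functions $\Omega^2\to[-B,B]$. Let $R_1,R_2,\dots$ list each of its members infinitely often, and set
$$
C_{uv}(z,\eta)=\{n:\ |R_n(t_u,t_v)-w_{uv}|\le\eta\}.
$$
For every $z\in M_S$ and $\eta>0$, infinitely many $n$ lie in all the sets $C_e(z,\eta)$ with $e\in E(S)$.

**The inductive claim.** For every $j\le|V|$ and every $\eta>0$, there are continuous maps
$$\Lambda^S:M_S\times\mathbb I^S\to Y^S\qquad(|S|\le j)$$
with three properties.

1. *Accuracy $\eta$.* If $uv\in E(S)$ and $\beta_u=\beta_v=0$, the labels of $u$ and $v$ in $\Lambda^S(z,\beta)$ are $C_{uv}(z,\eta)$-valid.
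2. *Coherence.* If $\beta_v=1$, all slots of $v$ are empty, and the other labels are given by $\Lambda^{S\setminus v}$ at the restriction of $(z,\beta)$.
3. *Equivariance.* $\Lambda^{\gamma S}(\gamma z,\gamma\beta)=\gamma\Lambda^S(z,\beta)$ for all $\gamma\in G$.

The theorem follows by taking $j=|V|$, $\eta=\varepsilon$ and $\Lambda=\Lambda^V(\cdot,0)$. The image of $\Lambda$ is compact, so it lies in some $Y_m^V$.

The claim is trivial for $j=0$. Assume it for $j-1$, and take a family with accuracy $\eta$. Choose one set $S$ from each $G$-orbit of $j$-element sets.

**Boundary values.** Coherence prescribes $\Lambda^S$ on $M_S\times\partial_+\mathbb I^S$. The prescriptions for $\beta_u=1$ and $\beta_v=1$ agree on their overlap, because both reduce to $\Lambda^{S\setminus\{u,v\}}$. The prescribed map has accuracy $\eta$. It is equivariant under the group $G_S$ of permutations of $S$ induced by the stabilizer of $S$ in $G$.

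**Cells.** The group $G_S$ acts freely on $M_S$, because tags are distinct. Generators of its ring of polynomial invariants identify $M_S/G_S$ with a compact tame set of dimension at most $(r-3)j$.

Triangulate this quotient and lift the simplices through the covering map. This decomposes $M_S$ into finitely many simplices that $G_S$ permutes freely. Subdivide until every function $R_n(t_u,t_v)-w_{uv}$ varies by at most $\eta$ on each simplex. One subdivision works for all $n$, since the records share a Lipschitz constant.

**Extension.** Suppose that $\Lambda^S$ has been extended equivariantly over the $(p-1)$-skeleton times $\mathbb I^S$, with accuracy $\eta'\ge\eta$. Take a $p$-simplex $\sigma$ and a point $z_0\in\sigma$, and set $C_e=C_e(z_0,\eta'+\eta)$. For every $z\in\sigma$,
$$
C_e(z,\eta')\subseteq C_e\subseteq C_e(z,\eta'+2\eta).
$$
By the first inclusion, the map already defined on $(\partial\sigma\times\mathbb I^S)\cup(\sigma\times\partial_+\mathbb I^S)$ is admissible. Proposition B.1 extends it to $\sigma\times\mathbb I^S$. By the second inclusion, the extension has accuracy $\eta'+2\eta$.

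Do this for one $p$-simplex in each orbit, and translate by $G_S$. After all skeleta are treated, transport $\Lambda^S$ to the sets $\gamma S$. This is well defined by $G_S$-equivariance.

The new family has accuracy $(3+2(r-3)j)\eta$. Since $\eta$ was arbitrary, the claim holds for $j$. ∎

### B.3 Proof of Proposition B.1

The definition of validity gives the following fact.

> $(*)$ A $C$-valid pair stays $C$-valid under any change after which it holds a record at least as recent as its previous latest held record, and mentions no new record outside $C$.

Validity is constant on open cells, and passing to a face is a change of type $(*)$. So the spaces $X(U)$ in (6) are subcomplexes of $Y^S$.

Lemma B.2 below shows that Theorem A.1 applies with $k(T)=(r-1)|T|-1$. A partition of $S$ has at most $|S|$ parts, so $X$ is $k$-cartesian for
$$
k=1-|S|+(r-1)|S|-|S|=(r-3)|S|+1 .
$$

Let $\mathcal A$ and $\mathcal B$ be the spaces of admissible maps on $\mathbb I^S$ and on $\partial_+\mathbb I^S$, with the compact-open topology. The homotopy $h(\beta)\mapsto h(\tau\beta)$ deformation retracts $\mathcal A$ onto the constant maps, which form a copy of $X(\emptyset)$. Radial projection $\partial_+\mathbb I^S\to\Delta^S$ is a homeomorphism that preserves supports, so it identifies $\mathcal B$ with (4). Hence restriction $\mathcal A\to\mathcal B$ is $k$-connected.

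Restriction is also a fibration. Write $\beta=s\omega$ with $s\in\mathbb I$ and $\omega\in\partial_+\mathbb I^S$. Given $h\in\mathcal A$ and a path $(\ell_\tau)$ in $\mathcal B$ starting at the restriction of $h$, set
$$
h_\tau(s\omega)=\begin{cases}h\big((1+\tau)s\,\omega\big),&(1+\tau)s\le1,\\ \ell_{(1+\tau)s-1}(\omega),&(1+\tau)s\ge1.\end{cases}
$$
This is an admissible lift of the path, and it depends continuously on $(h,\ell)$.

A $k$-connected fibration has the lifting property for the pair $(\mathbb D^p,\mathbb S^{p-1})$ whenever $p\le k$. This is exactly the required extension. ∎

Two lemmas remain.

**Lemma B.2.** *Suppose that infinitely many integers lie in every $C_e$. For each nonempty $T\subseteq S$, the cube $(X(U))_{U\subseteq T}$ is $\big((r-1)|T|-1\big)$-cocartesian.*

*Proof.* Let $Z$ be the subcomplex (5) of $X(T)\times\Delta^T$. Take a map of pairs
$$(y,\alpha):(\mathbb D^p,\mathbb S^{p-1})\to(X(T)\times\Delta^T,Z),\qquad 0\le p<(r-1)|T|.$$
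It suffices to deform it, through maps of pairs, to a map into $Z$.

By cellular approximation, we may assume that $y$ takes values in the $p$-skeleton of $Y^S$. Then for each $z\in\mathbb D^p$, some $v\in T$ has $y_v(z)$ in the $(r-2)$-skeleton of $Y$.

The image of $y$ lies in some $Y_m^S$. Choose $n^*>m$ that belongs to every $C_e$, and apply the homotopy of Lemma B.3 to all labels. By $(*)$ it preserves every $X(U)$, so it is a homotopy of pairs. Afterwards, $\mathbb D^p$ is covered by open sets $O_v$, $v\in T$, such that $y_v$ holds $n^*$ throughout $O_v$.

Let $\nu:\mathbb D^p\to\Delta^T$ be a partition of unity subordinate to this cover. No label mentions a record more recent than $n^*$. So if $\nu_v(z)>0$, every edge of $E(S)$ at $v$ is valid. Consequently, for every $U$,
$$
y(z)\in X(U)\quad\Longrightarrow\quad y(z)\in X\big(U\setminus\operatorname{supp}\nu(z)\big). \tag{7}
$$

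Now move $\alpha$ to $\nu$ along straight lines. By (7) with $U=T\setminus\operatorname{supp}\alpha(z)$, the boundary sphere stays in $Z$. By (7) with $U=T$, the whole disk ends in $Z$. ∎

**Lemma B.3 (writing a new record).** *For $n^*>m$, there is a homotopy $Y_m\times\mathbb I\to Y$, starting at the inclusion, with the following properties.*

1. *At all times, the image of a label $y$ mentions only $n^*$ and records mentioned by $y$.*
2. *If $y$ holds a record, its image always holds one at least as recent.*
3. *At the end, every label in some open neighborhood of the $(r-2)$-skeleton of $Y_m$ holds $n^*$.*

*Proof.* Call slot $i$ of a label *spare* if it is empty, or if it holds $n$ while another slot $i'$ holds $n'$ with $(n',i')>(n,i)$ lexicographically. Let $A_i\subseteq Y_m$ be the closed set where slot $i$ is spare. A label in the $(r-2)$-skeleton has two slots at vertices of the star, and at least one of them is spare. So the sets $A_i$ cover that skeleton.

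First move every depth $s$ linearly to $\min(1,\max(0,3s-1))$, and call the result $q(y)$. This stage keeps all held records and creates no new mentions. Measure distances in $Y_m$ by the maximum of the tree distances of the slots. If $\operatorname{dist}(y,A_i)<1/3$, then $q(y)\in A_i$.

Choose continuous functions $\mu_i:Y_m\to\mathbb I$ that equal 1 within distance $1/6$ of $A_i$ and vanish at distance at least $1/3$. In the second stage, move each slot $i$ of $q(y)$ along the geodesic toward the tip of arm $n^*$, covering the fraction $\mu_i(y)$ of the way.

These geodesics use only the original arm and arm $n^*$, which gives property 1. Only slots that are spare in $q(y)$ move. The holding slot of $q(y)$ with the lexicographically largest pair is not spare, which gives property 2. Property 3 holds on the open $1/6$-neighborhood of $\bigcup_iA_i$. ∎

### B.4 Proof of Proposition 4.2

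For $z\in\mathbb S^{d-1}$, define an input $x(z)$ as follows. The activations of layer $l-1$ and the signals of layer $l$ equal $z$ on sample 1, $-z$ on sample 2, and $0$ on the other samples. Every remaining coordinate equals the index of its neuron, on every sample. These indices keep $x(z)$ outside $\mathcal E$. Let $K$ be the union of the $G_b$-orbits of these inputs.

The input $x(-z)$ is $x(z)$ with two samples exchanged. Hence $z\mapsto Q(x(z))^\top z\in\mathbb R^f$ is odd, and by Borsuk–Ulam it vanishes at some $z$. There $PQ^\top z=0$, while $\bar\nabla_l=\frac2bzz^\top$. ∎

### B.5 Proof of Proposition 6.2

The first example is a version of the van Kampen–Flores obstruction for products of three-armed stars.

Take widths $(3k,q,1)$ with $q=6k^2$, and take $b=3k$. Consider the box of inputs where hidden neuron $v\in\{1,\dots,q\}$ has $g_{iv}=v$ and $a_{iv}=3i+z_{iv}$ with $|z_{iv}|\le1$. All other coordinates vanish. The $G_b$-translates of this box are pairwise disjoint and avoid $\mathcal E$. Let $K$ be their union. Any continuous semialgebraic map from the box to $\Theta$ then extends to a rule on $K$.

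Define $\pi:\mathbb R^3\to\mathbb R^3$ by
$$\pi(z)_i=\max\Big(0,\ z_i-\max_{j\ne i}z_j\Big).$$
Its image lies in the union of the coordinate axes. Suppose that $\sum_i z_i=0$ and $\pi(z)=\pi(-z)$. A nonzero common value would make one coordinate both the unique largest and the unique smallest. So both values vanish. Then the two largest coordinates tie and the two smallest tie, which forces $z=0$.

Let $F$ give neuron $v$ the incoming weights obtained by applying $\pi$ to the $k$ consecutive triples of $(z_{iv})_i$. All other outputs are zero. Each hidden neuron contributes at most $k$ dimensions, so $\rho_K(F)\le k$.

The subspace on which every triple sums to zero has dimension $2kq$. The antipodal test on its unit sphere, with $S=V_0\cup V_1$, gives
$$\mathrm{ch}_K(F)\ge\frac{2kq}{3k+q}>2k-1 .$$

For $F'$, replace $\pi$ by the identity. Then $\rho_K(F')\ge3kq/(3k+q)\ge3k-2$. Let each hidden neuron store its $3k$ incoming weights, and let one more channel record the $G$-orbit of every neuron. These features determine all outputs continuously, so $3k+1$ channels suffice as in Appendix B.1. ∎

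## C Details of the Applications

### C.1 Proof of Corollary 7.1

By Theorem 6.1, it suffices to show that $b/2\le\rho(F)\le4b$. Let $j_{uv}=(a_{iu}g_{iv})_{i\le b}$ and $W=(JJ^\top+\lambda bI)^{-1}\in\mathbb R^{b\times b}$. The Woodbury identity gives, for each edge $e$,
$$
\big((\mathcal I+\lambda I)^{-1}\bar\nabla\big)_e=j_e^\top W\mathbf 1,\qquad \big((\mathcal I+\lambda I)^{-1}\big)_{ee}=\lambda^{-1}\big(1-j_e^\top Wj_e\big). \tag{8}
$$

**Upper bounds.** For the first four rules, every weight matrix has rank at most $b$. The $p\times q$ matrices of rank at most $b$ form a set of dimension at most $b(p+q)$. Summing over layers gives $\dim F_S(K)\le2b|S|$.

The next two rules are entrywise functions of two of the first four, which gives $4b|S|$.

For the last rule, (8) shows that $F_S$ is determined by $W$ and by the $2b|S|$ input coordinates on $S$. So $\dim F_S(K)\le\min(b^2+2b|S|,\ |S|^2)\le3b|S|$.

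**Lower bounds.** Take $b$ neurons in each of two adjacent layers, and set their $b\times b$ block of signals to the identity. As the activations vary, the corresponding block of $\bar\nabla$ covers an open set. The same holds for $D$. So both rules have $\rho\ge b^2/(2b)=b/2$.

For every rule in the table, the lowest nonconstant Taylor term of the weight outputs at $x=0$ is a nonzero multiple of $\bar\nabla$ or of $D$. That term is a local $C^1$ limit of rescalings of $F-F(0)$. Rank is lower semicontinuous, so (2) gives $\rho(F)\ge b/2$. ∎

### C.2 Proof of Theorem 7.2

**Upper bound.** Each weight matrix of $F$ depends on only $2bd$ input coordinates. With $s_l=|S\cap V_l|$,
$$
\dim F_S(K)\le\sum_l\min(2bd,\ s_{l-1}s_l)\le\sqrt{2bd}\sum_l\sqrt{s_{l-1}s_l}\le\sqrt{2bd}\,|S|.
$$
Now apply Theorem 6.1.

**Lower bound.** Put
$$m=\lfloor(b-1)/2\rfloor,\qquad k=\big\lfloor\sqrt{d/(2m)}\big\rfloor,\qquad s=km.$$
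Then $m\ge b/4$, $k\ge1$, $2s\le(k+1)s\le d$, and $s\ge\frac12\sqrt{dm/2}\ge\sqrt{bd}/6$. We exhibit an $s\times s$ block of one weight matrix whose Jacobian has rank $s^2$. By (2), this gives $\rho(F)\ge s/2\ge\sqrt{bd}/12$.

Fix a layer $l$, with rows indexed by $V_l$ and columns by $V_{l-1}$. Use the following input, with constants $\alpha_j,\nu_c>0$ and variables $\xi_{ijc}$. All unspecified coordinates are zero.

- *Probe row* $(i,p)$, for $1\le i\le m$ and $1\le p\le k$, has signal $p$ on samples $2i-1$ and $2i$.
- *Helper row* $h$, for $1\le h\le s$, has signal $h$ on sample $b$.
- *Column* $(j,c)$, for $0\le j\le k$ and $1\le c\le s$, has activation $\nu_c$ on sample $b$. If $j\ge1$, it also has activations $\xi_{ijc}+\alpha_j$ and $\xi_{ijc}-\alpha_j$ on samples $2i-1$ and $2i$, for each $i\le m$.

Let $H$ be the layer-$l$ matrix of $\bar\nabla\oslash\sqrt{D+\lambda}$. At $\xi=0$, the probe rows of $H$ vanish. The helper entries, and the only nonzero first derivatives in the probe rows, are
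$$
H_{h,(j,c)}=C_{hc}:=\frac{h\nu_c/b}{\sqrt{h^2\nu_c^2/b+\lambda}},\qquad \frac{\partial H_{(i,p),(j,c)}}{\partial\xi_{ijc}}=\Pi_{pj}:=\frac{2p/b}{\sqrt{2p^2\alpha_j^2/b+\lambda}} .
$$

The functions $t\mapsto(t^2+\kappa)^{-1/2}$, for distinct $\kappa>0$, are linearly independent on $t>0$. To see this, continue a linear relation analytically in $t^2$ toward $-\kappa$, for the smallest $\kappa$ that occurs in it. Exactly one term diverges. Up to row and column scalings, $C$ and $\Pi$ are evaluation matrices of such functions. We can therefore choose the $\nu_c$ and $\alpha_j$ so that both are invertible.

At $\xi=0$, the matrix $H^\top H$ equals $\mathbf 1\mathbf 1^\top\otimes C^\top C$ on the $k+1$ blocks of columns, and it vanishes elsewhere. So between any two distinct blocks, $(H^\top H+\lambda I)^{-1/2}$ equals
$$
Q=\frac1{k+1}\Big[\big((k+1)C^\top C+\lambda I\big)^{-1/2}-\lambda^{-1/2}I\Big].
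$$
This matrix is negative definite, hence invertible.

Since the probe rows of $H$ vanish, differentiating the inverse square root contributes nothing to the probe rows of $F$. At $\xi=0$ we therefore have
$$
\frac{\partial F_{(i,p),(0,c')}}{\partial\xi_{i'jc}}=\delta_{ii'}\,\Pi_{pj}\,Q_{cc'} .
$$
This is the invertible matrix $I_m\otimes\Pi\otimes Q$, of order $mks=s^2$, as required.

**True gradients.** Fix a $\tanh$ network with invertible weight matrices and squared loss. The map from an input to its activation at layer $l-1$ is a diffeomorphism onto an open set. For each input, the map from the label to the signal at layer $l$ is an affine bijection. So the map from a batch of data to these activations and signals is a local diffeomorphism.

The Jacobian of our $s\times s$ block is analytic in the activations and signals. It has rank $s^2$ at one point, hence on a dense open set, and hence at some batch of data. A local section through that batch gives a sphere of true gradients. The antipodal test applies to this sphere, since its proof does not use $\mathcal E$. ∎
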